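\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{An Elementary Proof of Risk Dominance\\ for Bayesian Age Category Reconciliation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Child deaths are reported in narrow age groups by some sources and in broad ones by others. An analyst who needs the narrow groups must decide whether the broad counts are worth using. Fan, Liu, Perin and McCormick study this question in a multinomial model with a Dirichlet prior and Kullback--Leibler (KL) loss. Their main theorem states that, if each broad group has prior mass at least $2$, the Bayes estimator using both samples dominates the one using only the finely classified sample once either sample is large enough. We give a short, self-contained proof. It rests on a linear lower bound for a binomial expectation, obtained by dividing a quadratic polynomial by a linear one. The bound sums to a constant over the groups, so no least favorable parameter has to be found. The proof covers unequal prior masses, which the earlier arguments do not. It also lowers the required mass to $3/2$ and gives an explicit size of the finely classified sample beyond which any amount of aggregated data reduces the risk.
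\end{abstract}

\section{Introduction}

The leading causes of child death change quickly between the first week of life and the fifth birthday. Estimates of age- and cause-specific under-five mortality therefore call for narrow age groups, while many sources publish only totals over broad ones. \citet{fan} combine the two kinds of source by treating them as fully classified and partially classified multinomial samples with common cell probabilities. Their Theorem~4 justifies the combination: under a condition on the prior, using the partially classified sample lowers the KL risk throughout the parameter space, provided that one of the two samples is sufficiently large.

Bayesian inference from partially classified counts has a long history \citep{albert,dickey,gibbons}. The closest predecessor of the dominance theorem is due to \citet[Theorems 2.1 and 2.2]{hamura}, who proved it for the Jeffreys prior and groups of a common size of at least four. The proof in \citep{fan} takes the same route, and we know of no other. One first differentiates a binomial expectation twice and estimates a logarithmic series, to show that the risk difference is concave in the group probabilities. Symmetry then places its maximum at equal group probabilities. For a large fully classified sample, the sign of this maximum is found through a Laplace transform representation, two integrations by parts and dominated convergence. The symmetry step needs all groups to have the same prior mass, and its conclusion can fail otherwise (Section~\ref{sec:unequal}).

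This paper replaces these three stages by one linear inequality. We keep the telescoping of the risk difference used in \citep{hamura,fan}. The other tools are standard: the size-bias identity for the binomial distribution, the midpoint and trapezoid bounds for a logarithm, and the usual bound on the risk of Laplace's add-one estimator \citep{catoni,mg}. The paper makes three contributions.
\begin{itemize}
\item We prove both parts of the dominance theorem from one elementary lemma on the binomial distribution, without differentiating the risk or locating its maximum.
\item We cover every partition and every Dirichlet prior whose group masses, equal or not, are at least $3/2$. This includes the whole range stated in \citep{fan}.
\item We obtain a closed-form threshold for the fully classified sample size that does not depend on the size of the other sample.
\end{itemize}

\section{Method}

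\subsection{Problem Statement}

Let $A_0,\dots,A_m$, with $m\ge1$, be a partition of $S=\{1,\dots,k\}$ into nonempty groups. (In \citep{fan} the set $A_0$ may be empty. In that case we discard it and renumber the others, of which there are at least two.) The unknown parameter $\bm\theta$ lies in
\[
\Theta=\Big\{\bm\theta\in(0,1)^k:\ \sum_{i=1}^k\theta_i=1\Big\},
\]
and the group probabilities are $\tau_j=\sum_{i\in A_j}\theta_i$. For integers $N,N'\ge1$ we observe independent vectors
\[
\bm X=(X_i)_{i=1}^k\sim\mathrm{Multi}(N,\bm\theta),\qquad
\bm Y=(Y_{A_j})_{j=0}^m\sim\mathrm{Multi}(N',\bm\tau).
\]
The loss of an estimate $\bm p\in\Theta$ is $L(\bm p,\bm\theta)=\sum_i\theta_i\log(\theta_i/p_i)$, and the prior is Dirichlet with positive parameters $\alpha_1,\dots,\alpha_k$. We write
\[
X_{A_j}=\sum_{i\in A_j}X_i,\qquad a_j=\sum_{i\in A_j}\alpha_i,\qquad \alpha_S=\sum_{j=0}^m a_j .
\]
We call $a_j$ the prior mass of group $j$; it is denoted $\alpha_{A_j}$ in \citep{fan}.

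\subsection{Bayes Estimators with Disjoint Groups}

Under $L$, the Bayes estimator is the posterior mean. Given $\bm X$, the posterior is Dirichlet with parameters $X_i+\alpha_i$. By the aggregation property of the Dirichlet distribution, $\bm\tau$ and the vectors $(\theta_i/\tau_j)_{i\in A_j}$ are then independent and Dirichlet, with parameters $(X_{A_j}+a_j)_{j=0}^m$ and $(X_i+\alpha_i)_{i\in A_j}$ respectively. Observing $\bm Y$ only adds $Y_{A_j}$ to the $j$th parameter of $\bm\tau$. Hence the Bayes estimators based on $\bm X$ and on $(\bm X,\bm Y)$ are, for $i\in A_j$,
\begin{equation}\label{eq:est}
\tilde\theta_i=\frac{X_i+\alpha_i}{X_{A_j}+a_j}\cdot\frac{X_{A_j}+a_j}{N+\alpha_S},
\qquad
\hat\theta_i=\frac{X_i+\alpha_i}{X_{A_j}+a_j}\cdot\frac{X_{A_j}+Y_{A_j}+a_j}{N+N'+\alpha_S}.
\end{equation}
These are the two estimators compared in \citep{fan}.

\subsection{Decision-theoretic Comparison}

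The quantity of interest is
\[
\Delta_{\bm\theta}(N,N')=\E_{\bm\theta}L(\hat{\bm\theta},\bm\theta)-\E_{\bm\theta}L(\tilde{\bm\theta},\bm\theta).
\]
We prove that $\hat{\bm\theta}$ \emph{dominates} $\tilde{\bm\theta}$ in the strict sense that $\Delta_{\bm\theta}(N,N')<0$ for every $\bm\theta\in\Theta$.

The estimators in \eqref{eq:est} share their first factor, so only the estimation of $\bm\tau$ matters. Take a sequence of independent group labels with distribution $\bm\tau$, and let $Z_{n,j}\sim\mathrm{Bin}(n,\tau_j)$ count the label $j$ among the first $n$. Define
\[
q_{n,j}=\frac{Z_{n,j}+a_j}{n+\alpha_S},\qquad
R_n(\bm\tau)=\E\sum_{j=0}^m\tau_j\log\frac{\tau_j}{q_{n,j}},\qquad
\ell(s)=\log\Big(1+\frac1s\Big)\quad(s>0).
\]
Thus $R_n$ is the KL risk for estimating $\bm\tau$ from $n$ labels. The first lemma restates the decomposition in \citep[Lemmas 2.2 and 2.3]{hamura} and \citep[Lemma 2]{fan}. The supplementary material proves it, along with the two results that follow.

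\begin{lemma}\label{lem:risk}
We have $\Delta_{\bm\theta}(N,N')=R_{N+N'}(\bm\tau)-R_N(\bm\tau)$, and for every $n\ge0$,
\begin{equation}\label{eq:step}
R_n(\bm\tau)-R_{n+1}(\bm\tau)=\sum_{j=0}^m\tau_j^2\,\E\,\ell(Z_{n,j}+a_j)-\ell(n+\alpha_S).
\end{equation}
\end{lemma}

The second lemma supplies one inequality for each part of the theorem. Inequality \eqref{eq:upper} is a classical bound on a negative moment (see \citep{chao}). Inequality \eqref{eq:lower} is the step that shortens the proof.

\begin{lemma}\label{lem:bin}
Let $B\sim\mathrm{Bin}(n,t)$ with $n\ge0$ and $0<t<1$, and let $a\ge3/2$. Then
\begin{align}
(n+1)\,t\;\E\frac1{B+a}&\le1,\label{eq:upper}\\
(n+1)(n+2)\,t^2\,\E\,\ell(B+a)&\ge(n+2)\,t-a+\tfrac12.\label{eq:lower}
\end{align}
\end{lemma}

The right side of \eqref{eq:lower} is linear in $t$, with a slope that does not depend on $a$. When it is inserted in \eqref{eq:step}, the unknown parameter enters only through $\sum_j\tau_j=1$. This is why the sample sizes in the following theorem do not depend on $\bm\theta$.

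\begin{theorem}\label{thm:main}
Fix the partition and the prior, and suppose that $\min_j a_j\ge3/2$.
\begin{enumerate}[(i)]
\item For each $N\ge1$, the estimator $\hat{\bm\theta}$ dominates $\tilde{\bm\theta}$ for all sufficiently large $N'$.
\item For each $N'\ge1$, the estimator $\hat{\bm\theta}$ dominates $\tilde{\bm\theta}$ whenever
\[
N\ge N_0:=\frac{2(\alpha_S-1)^2}{m}-\alpha_S .
\]
\end{enumerate}
\end{theorem}

Theorem~4 of \citep{fan} is the case $\min_j a_j\ge2$, with an unspecified threshold in (ii). Since $N_0$ does not involve $N'$, the two parts together show that dominance holds for all but finitely many pairs $(N,N')$. Under the Jeffreys prior, $\alpha_i=1/2$, the hypothesis asks for three cells per group rather than four.

\section{Examples}

The calculations in this section are not used in the proofs.

\subsection{Sample Size Thresholds}

Table~\ref{tab} evaluates $N_0$ in three settings. The first is the under-five scheme of \citep{fan}, in which six age groups are merged in pairs into 0--27 days, 1--11 months and 12--59 months. The second is setting (ii) of their numerical study. That study uses $N\ge50$, so dominance holds at every pair of sample sizes tried in this setting. The third is a $3\times3$ table with additional row totals, which lies outside the hypotheses of \citep{hamura,fan}.

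\begin{table}[ht]
\centering
\begin{tabular}{lllccc}
\toprule
Group sizes & Prior & Masses $a_j$ & $m$ & $\alpha_S$ & $\lceil N_0\rceil$\\
\midrule
$2,2,2$ & uniform & $2,\ 2,\ 2$ & 2 & $6$ & 19\\
$4,5$ & Jeffreys & $2,\ 5/2$ & 1 & $9/2$ & 20\\
$3,3,3$ & Jeffreys & $3/2,\ 3/2,\ 3/2$ & 2 & $9/2$ & 8\\
\bottomrule
\end{tabular}
\caption{Fully classified sample sizes that guarantee dominance for every $N'\ge1$.}
\label{tab}
\end{table}

Some condition on the sample sizes is needed, as noted in \citep[Remark 2.1]{hamura}. With $m=1$, $a_0=a_1=2$ and $\bm\tau=(1/2,1/2)$, we have $R_1=\frac12\log\frac{25}{24}\approx0.020$ and $R_2=\frac14\log\frac98\approx0.029$, so $\Delta_{\bm\theta}(1,1)>0$.

\subsection{Unequal Prior Masses}\label{sec:unequal}

Both parts of the proof in \citep{fan} rely on Lemma~3 there, which asserts that $\Delta_{\bm\theta}(N,1)$ is largest at equal group probabilities. Take $m=1$, $N=1$ and $\bm\tau=(t,1-t)$. By Lemma~\ref{lem:risk} above,
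\[
\Delta_{\bm\theta}(1,1)=\ell(1+\alpha_S)-G_{a_0}(t)-G_{a_1}(1-t),\qquad
G_a(t)=t^2(1-t)\,\ell(a)+t^3\,\ell(a+1).
\]
The slope $G_a'(1/2)=\frac14\ell(a)+\frac34\ell(a+1)$ is strictly decreasing in $a$. If $a_0\ne a_1$, then $t=1/2$ is not a stationary point, and so not a maximum. The argument in \citep{fan} thus applies only to equal masses. Theorem~\ref{thm:main} shows that their theorem is nevertheless true as stated.

\section{Discussion}

Whether aggregated counts help is a question about one sequence, the risk $R_n$ for the group probabilities. Part (i) holds because $R_n$ tends to zero uniformly while each $R_N$ is bounded away from zero. Part (ii) holds because $R_n$ decreases from $N_0$ onward. The linear bound behind part (ii) loses nothing to leading order. It gives a decrease of at least $(m/2+o(1))/n^2$ per observation, and \citet{hamura} finds exactly this rate at equal group probabilities in the symmetric case.

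Several questions remain. We have not tried to minimize $N_0$ or the constant $3/2$, and the threshold in part (i) comes from compactness and is not explicit. Like the original theorem, ours concerns disjoint groups. For overlapping age groups the factorization \eqref{eq:est} is in general unavailable, and a risk comparison would need a different starting point.

\begin{thebibliography}{9}

\bibitem[Fan et~al.(2023)]{fan}
S.~Fan, L.~Liu, J.~Perin and T.~H. McCormick.
Bayesian age category reconciliation for age- and cause-specific under-five mortality estimates.
arXiv:2302.11058, 2023.

\bibitem[Albert(1985)]{albert}
J.~H. Albert.
Bayesian estimation methods for incomplete two-way contingency tables using prior beliefs of association.
In \emph{Bayesian Statistics 2}, pages 589--602. North-Holland, 1985.

\bibitem[Dickey et~al.(1987)]{dickey}
J.~M. Dickey, J.-M. Jiang and J.~B. Kadane.
Bayesian methods for censored categorical data.
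\emph{Journal of the American Statistical Association}, 82:773--781, 1987.

\bibitem[Gibbons and Greenberg(1994)]{gibbons}
P.~C. Gibbons and E.~Greenberg.
Bayesian reconstruction of contingency tables with partially categorized data.
\emph{Communications in Statistics -- Theory and Methods}, 23:3349--3359, 1994.

\bibitem[Hamura(2022)]{hamura}
Y.~Hamura.
Bayesian estimation of multinomial cell probabilities incorporating information from aggregated observations.
arXiv:2205.03851, 2022. Journal version in \emph{Japanese Journal of Statistics and Data Science}, doi:10.1007/s42081-023-00224-z. Statement numbers refer to the arXiv version.

\bibitem[Catoni(1997)]{catoni}
O.~Catoni.
The mixture approach to universal model selection.
Technical report, \'Ecole Normale Sup\'erieure, 1997.

\bibitem[Mourtada and Ga\"iffas(2022)]{mg}
J.~Mourtada and S.~Ga\"iffas.
An improper estimator with optimal excess risk in misspecified density estimation and logistic regression.
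\emph{Journal of Machine Learning Research}, 23(31):1--49, 2022.

\bibitem[Chao and Strawderman(1972)]{chao}
M.~T. Chao and W.~E. Strawderman.
Negative moments of positive random variables.
\emph{Journal of the American Statistical Association}, 67:429--431, 1972.

\end{thebibliography}

\clearpage
\appendix
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\section*{Supplementary Material}

Since $\ell(s)=\int_s^{s+1}du/u$ and $1/u$ is convex, the midpoint and trapezoid rules (the Hermite--Hadamard inequality) give
\begin{equation}\label{eq:hh}
\frac1{s+\frac12}\le\ell(s)\le\frac12\Big(\frac1s+\frac1{s+1}\Big),\qquad s>0.
\end{equation}

\subsection{Proof of Lemma \ref{lem:risk}}

The counts $X_{A_j}$ and $X_{A_j}+Y_{A_j}$ are distributed as $Z_{N,j}$ and $Z_{N+N',j}$. Cancelling the common factor in \eqref{eq:est},
\[
\Delta_{\bm\theta}(N,N')=\sum_{i=1}^k\theta_i\,\E\log\frac{\tilde\theta_i}{\hat\theta_i}
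=\sum_{j=0}^m\tau_j\big(\E\log q_{N,j}-\E\log q_{N+N',j}\big)=R_{N+N'}(\bm\tau)-R_N(\bm\tau).
\]
Next,
\[
\log\frac{q_{n+1,j}}{q_{n,j}}=\mathbf 1\{\text{label $n+1$ equals $j$}\}\;\ell(Z_{n,j}+a_j)-\ell(n+\alpha_S),
\]
where the indicator has mean $\tau_j$ and is independent of $Z_{n,j}$. Taking expectations, multiplying by $\tau_j$ and summing over $j$ gives \eqref{eq:step}. \qed

\subsection{Proof of Lemma \ref{lem:bin}}

By continuity in $a$ we may assume $a>3/2$. Let $V\sim\mathrm{Bin}(n+1,t)$ and $W\sim\mathrm{Bin}(n+2,t)$. Using $(n+1)\binom nx=(x+1)\binom{n+1}{x+1}$ once and then twice gives the size-bias identities
\begin{align*}
(n+1)\,t\;\Prob(B=x)&=(x+1)\,\Prob(V=x+1),\\
(n+1)(n+2)\,t^2\,\Prob(B=x)&=(x+2)(x+1)\,\Prob(W=x+2).
\end{align*}
By the first, the left side of \eqref{eq:upper} equals $\E[V/(V+a-1)]\le1$. By \eqref{eq:hh} and the second, the left side of \eqref{eq:lower} is at least
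\[
(n+1)(n+2)\,t^2\,\E\frac1{B+a+\frac12}
=\E\,\frac{W(W-1)}{W+a-\frac32}
=\E\bigg[W-a+\frac12+\frac{(a-\frac12)(a-\frac32)}{W+a-\frac32}\bigg].
\]
The last fraction is positive and $\E W=(n+2)t$, which proves \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By Lemma~\ref{lem:risk}, we must show that $R_{N+N'}(\bm\tau)<R_N(\bm\tau)$ for every probability vector $\bm\tau$ with positive entries.

\paragraph{Part (i).}
As for the add-one estimator \citep{catoni,mg}, Jensen's inequality and \eqref{eq:upper} give
\[
R_n(\bm\tau)\le\log\sum_{j=0}^m\tau_j^2\,\E\frac{n+\alpha_S}{Z_{n,j}+a_j}\le\log\frac{n+\alpha_S}{n+1},
\]
so $R_n\to0$ uniformly in $\bm\tau$. It remains to show that $R_N$ is bounded away from zero.

With $0\log0=0$, the function $R_N$ is a finite sum of continuous functions on the closed simplex, because $q_{N,j}>0$. It is an expected KL divergence, so it is nonnegative and vanishes only if $q_{N,j}=\tau_j$ almost surely for all $j$. That would make $Z_{N,0}$ constant and every $\tau_j$ positive. This is impossible, since then $0<\tau_0<1$ and $Z_{N,0}\sim\mathrm{Bin}(N,\tau_0)$ with $N\ge1$. By compactness, $\min R_N>0$.

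\paragraph{Part (ii).}
Summing \eqref{eq:lower} over the $m+1$ groups gives
\begin{equation}\label{eq:gain}
(n+1)(n+2)\sum_{j=0}^m\tau_j^2\,\E\,\ell(Z_{n,j}+a_j)\ge n+2-\alpha_S+\frac{m+1}2 .
\end{equation}
The upper bound in \eqref{eq:hh} and polynomial division give
\begin{align}
(n+1)(n+2)\,\ell(n+\alpha_S)
&\le\frac12\bigg[n+3-\alpha_S+\frac{(\alpha_S-1)(\alpha_S-2)}{n+\alpha_S}\bigg]
+\frac12\bigg[n+2-\alpha_S+\frac{\alpha_S(\alpha_S-1)}{n+\alpha_S+1}\bigg]\notag\\
&<n+\frac52-\alpha_S+\frac{(\alpha_S-1)^2}{n+\alpha_S}.\label{eq:cost}
\end{align}
Subtracting \eqref{eq:cost} from \eqref{eq:gain} and using \eqref{eq:step},
\[
(n+1)(n+2)\big\{R_n(\bm\tau)-R_{n+1}(\bm\tau)\big\}>\frac m2-\frac{(\alpha_S-1)^2}{n+\alpha_S}.
\]
The right side is nonnegative for $n\ge N_0$. Hence $R_N(\bm\tau)>R_{N+1}(\bm\tau)>\dots>R_{N+N'}(\bm\tau)$ whenever $N\ge N_0$. \qed

\end{document}
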